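\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\tm}{\tilde m}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\Bin}{\operatorname{Bin}}

\title{The Threshold for Uncoordinated Give-and-Take File Exchange\\ under Random Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Each of $m$ users downloads each of $n$ files independently with probability $p$. Afterwards, two users may merge their collections only if each holds a file that the other lacks. Pananjady, Bagaria and Vaze designed centrally planned schedules for this give-and-take model. We determine when the planner can be replaced by uniformly random meetings. We assume that $m\to\infty$, that $np\to\infty$, and that $p$ is bounded away from $1$. We first show that if $n(1-p)^m\to0$, then with high probability random meetings deliver all $n$ files to all but $o(m)$ users. We then prove a matching lower bound. If $n(1-p)^m$ is bounded away from $0$, random meetings can fail even to distribute the files that were downloaded: for every $s$ between a large constant and $m$, with probability $\Omega(s/m)$ fewer than $s$ users collect all of them. Finally, we show that for $s=\varepsilon m$ the exponent of $\varepsilon$ in this bound is optimal.
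\end{abstract}

\section{Introduction}\label{sec:intro}
Suppose that the members of a peer-to-peer group all want the same collection of files, that the server is expensive, and that local transfers are cheap. Each member then downloads a small part of the collection and trades for the rest. To exclude free riders, Aggarwal, Kuri and Vaze \cite{AKV} introduced the \emph{give-and-take} criterion, which permits a trade only when both sides gain from it. A user who has everything never trades again, so the order of the trades determines how many users finish.

Pananjady, Bagaria and Vaze \cite{PBV} asked for a schedule that maximizes this number when each of $m$ users takes each of $n$ files with probability $p=1-q$. Their TreeSplit algorithms arrange the users in binary trees and prescribe every exchange. With $p$ tuned to the system, they give approximation ratios of $2$ for $m=c\log n$, of $1+\epsilon$ for $m=\alpha n$, and of $(1+z)/2+\epsilon$ for $m=\alpha n^z$ with $z>1$. In all three regimes $nq^m\to0$, which is their condition for the group to hold every file.

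These results might be improved in three ways: by lowering the ratio, by lowering the download probability, and by removing the planner. We ask how far all three can be pushed together. In the algorithm that we study, called \emph{RandomMeet}, uniformly random pairs of users meet and trade whenever the criterion allows it.

The closest earlier algorithm is the randomized algorithm of \cite{AKV}, which pairs up all users at random in synchronized phases. It is analyzed there for the total number of files held, an objective that hardly notices a user who misses one file. For our objective, one file that stays rare is fatal. This effect is the \emph{missing piece syndrome}, which Hajek and Zhu \cite{HZ} and Norros, Reittu and Eirola \cite{NRE} identified in open systems with arriving peers. Massouli\'e and Vojnovi\'c \cite{MV} evaluated the number of users left over in a closed system in which each user misses only one coupon. Random meetings without any trading condition are well understood \cite{CRRZ}. The new difficulty here is that the files interact, since one file can pass between two users only if another passes in the opposite direction.

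Our results assume that $m\to\infty$, $np\to\infty$ and $p\le p_0$ for a constant $p_0<1$. No other relation between $m$ and $n$ is needed. Let $X$ be the number of users who, under RandomMeet, obtain every file present in the group.
\begin{itemize}
\item If $nq^m\to0$, then with high probability $(1-o(1))m$ users obtain all $n$ files. The approximation ratio is thus $1+o(1)$ in all three regimes above. For $p\le p_0$, no schedule can achieve this conclusion unless $np\to\infty$ and $nq^m\to0$.
\item If $nq^m$ is bounded away from $0$, then $\PP(X<s)=\Omega(s/m)$ for every $s$ between a large constant and $m$. Hence $X/m\to1$ in probability \emph{if and only if} $nq^m\to0$.
\item This failure is due to the lack of coordination. If in addition $m$ is a power of $2$ and $npq\ge6\log m$, then TreeSplit satisfies every user with high probability, while the expected approximation ratio of RandomMeet is $\Omega(\log m)$.
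\item For every $\delta>0$ we have $\limsup\PP(X<\varepsilon m)=O(\varepsilon^{1-\delta})$, so the lower bound has the right exponent.
\end{itemize}

\section{Preliminaries}
\subsection{Notation}
\begin{enumerate}
\item $T$: the $n$ files on the server. $U$: the $m$ users.
\item $F_u(t)$: the files held by user $u$ at time $t$. The initial sets form the \emph{allocation}.
\item $F=\bigcup_u F_u(0)$: the achievable universe.
\item $V$: the users whose initial set is nonempty, and $\tm=|V|$.
\item $H_x\subseteq U$: the initial holders of file $x$. $\cH$: the family of distinct nonempty sets $H_x$.
\item $\lambda=m\log(1/q)$, $\nu=nq^m=ne^{-\lambda}$ and $r=p/q$. Logarithms are natural. Note that $mp\le\lambda\le mr\le mp/(1-p_0)$.
\item $c,C$: positive constants, which may change from line to line.
\end{enumerate}
We use the following Chernoff bounds for a binomial variable $Y$ with mean $\mu$:
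\begin{equation}\label{chernoff}
\PP(Y\le\mu/2)\le e^{-\mu/8},\qquad \PP(Y\ge y)\le e^{-y/6}\quad\text{for }y\ge2\mu .
\end{equation}

\subsection{Problem Definition}
The model is that of \cite{PBV}.
\begin{definition}[Random Sampling]
The events $x\in F_u(0)$, for $x\in T$ and $u\in U$, are independent and have probability $p$.
\end{definition}
\begin{definition}[Exchange \cite{AKV}]
Two users satisfy the \emph{GT criterion} if neither of their sets contains the other. Only then may they exchange, and an exchange replaces both sets by their union.
\end{definition}
A user is \emph{satisfied} if he holds all of $F$. Let $\mathrm{OPT}$ be the largest number of users that a sequence of exchanges can satisfy. The approximation ratio of an algorithm that satisfies $X$ users is $\mathrm{OPT}/X$. Except in Proposition \ref{necessary}, we assume throughout that $n$ and $p$ are functions of $m$ with
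\begin{equation}\label{standing}
m\to\infty,\qquad np\to\infty,\qquad p\le p_0<1 .
\end{equation}

\section{Uncoordinated Algorithm}
At each step, RandomMeet draws a uniformly random pair of users, who exchange if they satisfy the GT criterion. It stops when no pair satisfies the criterion. Let $X$ be the number of users satisfied at that point.

\begin{theorem}\label{main}
Assume Random Sampling and \eqref{standing}.
\begin{enumerate}
\item[(a)] If $nq^m\to0$, then $\PP(F=T)\to1$ and $X/m\to1$ in probability.
\item[(b)] If $nq^m\ge\nu_0>0$, there are $c,C>0$, depending only on $p_0$ and $\nu_0$, such that for all large $m$,
\[
\PP(X<s)\ge cs/m\qquad\text{for all }s\in[C,m].
\]
\item[(c)] For each $\delta\in(0,1)$ there is $C$, depending only on $p_0$ and $\delta$, such that for all $\varepsilon\in(0,1)$,
\[
\limsup_{m\to\infty}\PP(X<\varepsilon m)\le C\varepsilon^{1-\delta}.
\]
\end{enumerate}
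\end{theorem}

The following observation lets us follow files instead of users.

\begin{proposition}\label{chain}
If $F\ne\emptyset$, then $X$ is the least number of users who finally hold a file of $F$.
\end{proposition}
\begin{proof}
The final sets form a chain under inclusion, with largest member $F$. If some users are unsatisfied, take a file of $F$ missing from the largest of their sets. It is held by the satisfied users and by nobody else. Every other file of $F$ is held by at least the satisfied users.
\end{proof}

The proof of Theorem \ref{main} has to break a circle. Files spread at almost full speed as long as few transfers are refused. A user refuses few transfers as long as he misses some set of files that has reached nearly everybody else. In Section \ref{sec:spread} we prove both statements together, by induction over time, up to shortly before a deterministic horizon $t_*$. If $\nu\to0$, every file is by then held by almost all users (Section \ref{sec:upper}). Otherwise, most users miss only a bounded number of inequivalent files by then, and a file whose only holder started late can no longer spread (Section \ref{sec:lower}).

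\subsection{Spreading of files in every regime}\label{sec:spread}
\subsubsection{Clock and stages}
Users outside $V$ never exchange. Since $q^n\to0$, we have $\tm/m\to1$ in probability. All events below are tacitly intersected with $\{\tm\ge0.9m\}$. We do not condition on this event, so the files remain independent.

We let each pair in $V$ meet at the times of an independent Poisson process of rate $1/\tm$. This does not change the law of $X$.

For use in Section \ref{sec:lower} we add one user outside $U$, called the \emph{latecomer}. He takes files of $T$ by Random Sampling and also holds one extra file outside $T$. From a deterministic time $t_0\in[0,\infty]$ on, he meets each user of $V$ at rate $1/\tm$. The sets $V$, $H_x$ and $\cH$ still refer to $U$ only. All estimates are uniform in $t_0$, and $t_0=\infty$ gives the original process.

Every subsequence has a further subsequence in one of two regimes, so we may assume that one of them holds:
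\[
\textit{dense: } \liminf\lambda/\log n>1,\qquad\qquad\textit{sparse: }\limsup\lambda/\log n\le1 .
\]
If $\nu\ge\nu_0$, the whole sequence is sparse. In the dense regime, put
\[
g=\tfrac12\log\min(np,mp)\to\infty,\qquad\theta=mp/g\ge1 .
\]
In the sparse regime, let $f(z)=\nu(q^{-z}-1)$. For a set $Z$ of $z$ users, this is the expected number of files with $\emptyset\ne H_x\subseteq Z$. Put $\psi(z)=\min(z,f(z))$ and define $\theta$ by $\psi(\theta m)=1$, so that
\begin{equation}\label{theta}
\theta=\max\{1/m,\ \lambda^{-1}\log(1+1/\nu)\}.
\end{equation}
For fixed $\varepsilon\in(0,1)$, the value $f(\varepsilon m)=ne^{-(1-\varepsilon)\lambda}(1-e^{-\varepsilon\lambda})$ is at least $c\varepsilon n\lambda$ if $\lambda\le1$, and at least $c\varepsilon n^{\varepsilon-o(1)}$ otherwise. It therefore tends to infinity, and so $\theta\to0$. Since $\psi(z)/z$ is nondecreasing,
\begin{equation}\label{psi}
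\psi(z)\ge z/(\theta m)\qquad\text{for }z\ge\theta m .
\end{equation}

In both regimes the horizon is $t_*=\log(m/\theta)$, which tends to infinity. We have $t_*\le2\log m$. We also have $t_*\le4\log n$, because $g/p\le n^2$ in the dense regime and $m\le\lambda/p\le n^2$ in the sparse regime.

Fix $\gamma=1/100$, a number $\kappa\ge2$, and a large integer $K$. For integers $k\ge K$ put
\[
t_k=t_*-k,\qquad\beta_k=e^{-\gamma k},\qquad w_k=me^{-t_k}=\theta e^k,\qquad\hat w_k=e^{12\gamma k}w_k .
\]
For $K\le k<t_*$, \emph{stage $k$} is the interval $[t_{k+1},t_k)\cap[0,\infty)$. The stage numbers thus count down as time passes. Every stage satisfies
\begin{equation}\label{sizes}
m\ge e^{k/2},\qquad n\ge e^{k/4}.
\end{equation}
Constants may depend on $p_0$ and $\kappa$, and on $\nu_0$ where it is assumed, but not on $K$. We take $K$ large in terms of these constants, and then $m$ large. A quantity is \emph{negligible} if it is at most $\exp(-e^{ck})$ at every stage $k$. The sum of a negligible quantity over all stages is at most $e^{-\kappa K}$. Error terms $e^{-m}$ will be summed over at most $2^m$ sets and $2\log m$ stages, for a total of $o(1)$.

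Our union bounds are expressed through the following weight of a family $\mathcal A$ of sets:
\[
\Phi(\mathcal A,w)=\sum_{H\in\mathcal A}\frac{w^{|H|}}{|H|!}.
\]

\begin{lemma}\label{weights}
\begin{enumerate}
\item[(i)] If $\nu\to0$, then $\EE\Phi(\cH,\xi\theta)\to0$ for each fixed $\xi>0$.
\item[(ii)] In both regimes, $\EE\Phi(\cH,\xi\theta)\le C\xi$ for $0<\xi\le c$.
\item[(iii)] If $\nu\ge\nu_0$, then $\EE\Phi(\cH,\xi\theta)\le\exp(C\sqrt\xi)$ for all $\xi>0$.
\end{enumerate}
\end{lemma}
\begin{proof}
A given set of $d\ge1$ users belongs to $\cH$ with probability at most $\min(1,\nu r^d)$. Hence
\begin{equation}\label{phi}
\EE\Phi(\cH,\xi\theta)\le\sum_{d\ge1}\min(1,\nu r^d)\frac{(m\xi\theta)^d}{(d!)^2}.
\end{equation}
We use the inequality $\sum_d y^d/(d!)^2\le e^{2\sqrt y}$.

(i) The sum is at most $\nu\exp(2\sqrt{mr\xi\theta})$. In the dense regime $mr\theta\le C\lambda^2/g=o(\log^2(1/\nu))$. In the sparse regime \eqref{theta} gives $mr\theta=O(\log(1/\nu))$. In both cases the bound tends to $0$.

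(ii) In the dense regime $\nu\to0$, and $\Phi(\cH,\xi\theta)\le\xi\Phi(\cH,\theta)$ for $\xi\le1$, so (i) applies. In the sparse regime with $\theta=1/m$, the sum is at most $e^\xi-1$. In the remaining case $\nu(e^{\lambda\theta}-1)=1$, and convexity bounds the sum by $\nu(e^{C\xi\lambda\theta}-1)\le C\xi$.

(iii) If $\theta=1/m$, the sum is at most $e^{2\sqrt\xi}$. Otherwise $mr\theta\le C/\nu$, so $\nu(mr\theta)^d\le C^d$ for all $d\ge1$, with a larger constant that depends on $\nu_0$. Substitute this into \eqref{phi}.
\end{proof}

\subsubsection{Meetings without the GT criterion}
We first record estimates that concern only the meeting times. They rest on the standard birth-chain description of spreading in a complete graph; see Janson \cite{J}. A \emph{Yule process} jumps from $i$ to $i+1$ at rate $i$. If it starts from $h$, its value at time $t$ is distributed as the number of trials needed for $h$ successes with success probability $e^{-t}$. For $h=1$ its mean is $e^t$ and its second moment is at most $2e^{2t}$. The \emph{logistic chain} jumps from $i$ to $i+1$ at rate $i(\tm-i)/\tm$.

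\begin{lemma}\label{logistic}
Let $b\le\tm/2$. The probability that the logistic chain started from $h\ge1$ is below $b$ at time $\ell$ is at most $(Cbe^{-\ell})^h/h!+e^{-m}$.
\end{lemma}
\begin{proof}
We may assume that $h<b$. We may also assume that $\ell>8$, since otherwise the bound is at least $1$ for $C=e^8$. The time taken to reach $b$ is
\[
\sum_{h\le i<b}E_i\Big(\frac1i+\frac1{\tm-i}\Big),
\]
where the $E_i$ are independent unit exponentials. The probability that $\sum E_i>4\tm$ is at most $2^{\tm/2}e^{-2\tm}\le e^{-m}$. Outside this event, the terms $E_i/(\tm-i)$ sum to at most $8$. The terms $E_i/i$ are the holding times of a Yule process. That process is below $b$ at time $\ell-8$ with probability at most $\binom{\lceil b\rceil-1}{h}e^{-h(\ell-8)}$.
\end{proof}

For $v\in V$, let $A_v(s,t)$ be the set of \emph{ancestors} of $v$. It consists of $v$ and of the users from whom a chain of meetings within $V$, at increasing times in $(s,t]$, leads to $v$. Explored backwards in time, its size is a logistic chain started from $1$. The same holds forwards in time for the \emph{descendants} of a user. Define $A_v^+(t)\subseteq V$ like $A_v(0,t)$, but allow chains to pass through the latecomer. By symmetry, if $v$ is uniform in $V$, each of these sets is uniformly distributed given the allocation and its own size.

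\begin{lemma}\label{ancestors}
\begin{enumerate}
\item[(i)] For integers $a\ge1$, $\PP(|A_v^+(t)|>a)\le\exp(-ae^{-t})$.
\item[(ii)] If $8\le y\le m$ and $1\le z\le\min(m/2,\ 2m^2e^{-t}/y^2)$, then $\PP(|V\setminus A_v^+(t)|<z)\le2e^{-y/32}$.
\end{enumerate}
\end{lemma}
\begin{proof}
We may let the latecomer be present from time $0$. Explore backwards from time $t$. When $i$ users have been found, another is found at rate $i(\tm+1-i)/\tm\le i$. Comparison with a Yule process gives (i).

By (i), after exploring for time $\log(m/y)$ we have found at most $0.4m$ users of $V$, except with probability $e^{-y/3}$. At least $m/2$ users of $V$ then remain, which proves (ii) when $t\le\log(m/y)$. For larger $t$, note that each remaining user is found at rate at most $1$. So the number never found dominates a binomial variable with mean at least $m^2e^{-t}/(2y)\ge zy/4\ge2z$. Apply \eqref{chernoff}.
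\end{proof}

\subsubsection{Few refusals imply fast spreading}
For $u,v\in V$, say that $v$ \emph{blocks} $u$ at time $t$ if $F_u(t)\subseteq F_v(t)$. If $u$ and $v$ meet and $v$ did not block $u$ just before, say that $v$ \emph{serves} $u$. After being served, $u$ holds every file of $v$: either they exchange, or $u$ held these files already.

For $I\subseteq V$, let $R(I;s,t)$ be the set that equals $I$ for $t\le s$ and afterwards gains each user served by one of its members. Write $R_H(t)=R(H;0,t)$. If $H=\bigcup_{x\in S}H_x$ for a set $S$ of files, then every user in $R_H(t)$ holds a file of $S$.

\begin{definition}[Regularity]
The system is \emph{regular} at a time $t$ in stage $k$ if
\begin{enumerate}
\item[(R1)] at most $me^{-(\kappa+1)k}$ users of $V$ block more than $\beta_km$ users each, and
\item[(R2)] $|R_H(t)|\ge me^{-\kappa k}$ for all $H\in\cH$.
\end{enumerate}
Let $\zeta$ be the first time in $[0,t_K)$ at which the system is not regular, or $t_K$ if there is none.
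\end{definition}

\begin{lemma}\label{growth}
Fix the allocation, a set $I\subseteq V$ of size $h$, a time $s\ge0$ and a real number $\ell$. Suppose that either $s=0$ and $I$ contains a member of $\cH$, or $h\ge\beta_k^2m$ and $s+\ell\le t_{k+1}$ for some stage $k$. Then, for $b\le\tm/2$,
\[
\PP\big(|R(I;s,s+\ell)|<b,\ \zeta\ge s+\ell\big)\le(Cbe^{-\ell})^h/h!+e^{-m}.
\]
\end{lemma}
\begin{proof}
The bound is trivial for $\ell\le1$. Otherwise, consider a time $t\in[s,s+\ell)$ before $\zeta$, in stage $i$, and let $N=|R(I;s,t)|$. Either hypothesis gives $N\ge me^{-\kappa i}$. By (R1), all but $\beta_iN$ members of the set block at most $\beta_im$ users. Hence $N$ increases at rate at least
\begin{equation}\label{rate}
(1-\beta_i)\,N\,(\tm-N-\beta_im)/\tm .
\end{equation}
While $N\le\tm/2$, this is at least $(1-4\beta_i)N(\tm-N)/\tm$.

So, until time $\zeta$ or until $N$ reaches $b$, we can couple $N$ to lie above a logistic chain whose clock runs at speed $1-4\beta_i$ in stage $i$. When the two are equal, the chain uses a thinning of the jumps of $N$; at other times it runs independently. Since $\sum_{i\ge K}4\beta_i\le1$, the slowed clock advances by at least $\ell-1$. Apply Lemma \ref{logistic}.
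\end{proof}

Call $H$ \emph{slow at stage $k$} if $|V\setminus R_H(t_{k+1})|>\beta_km$.

\begin{lemma}\label{slow}
There is an event $\cE$ with $\PP(\cE)\ge1-Ce^{-\kappa K}-o(1)$ such that the following holds. Given the allocation, for every stage $k$ and every $H\subseteq V$ that contains a member of $\cH$,
\[
\PP\big(H\text{ is slow at stage }k,\ \zeta\ge t_{k+1},\ \cE\big)\le\hat w_k^{|H|}/|H|!+e^{-m}.
\]
\end{lemma}
\begin{proof}
Put $s_k=t_{k+1}-11\gamma k$. Let $\cE$ be the event that, for every stage $k$ with $s_k\ge0$ and $\zeta\ge t_{k+1}$, every $I\subseteq V$ of size $h=\lceil\beta_k^2m\rceil$ satisfies
\[
|V\setminus R(I;s_k,t_{k+1})|\le\beta_km .
\]
By \eqref{sizes}, $h\ge e^{0.48k}$. We split the interval $[s_k,t_{k+1}]$ into two parts.

In the first $5\gamma k$ time units, we want every $I$ to grow to size $\tm/2$. By Lemma \ref{growth}, and apart from the terms $e^{-m}$, the probability of failure is at most
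\[
\binom mh\frac{(Cme^{-5\gamma k})^h}{h!}\le\Big(\frac{Cm^2e^{-5\gamma k}}{h^2}\Big)^h\le(Ce^{-\gamma k})^h,
\]
which is negligible.

In the remaining $6\gamma k$ time units, \eqref{rate} shows that the number $Y$ of users of $V$ not yet reached falls at rate at least $(Y-\beta_{k+1}m)/3$. Comparison with a linear death process shows that the final value of $Y-\lceil\beta_{k+1}m\rceil$ is dominated by $\Bin(m,\beta_k^2)$. We have $\beta_km-\lceil\beta_{k+1}m\rceil\ge\gamma\beta_km/2$. So by \eqref{chernoff} a given $I$ fails with probability at most $e^{-\gamma\beta_km/12}$. There are at most $(em/h)^h\le\exp(2\beta_k^2m(1+2\gamma k))$ sets $I$, so the total is again negligible. This proves the bound on $\PP(\cE)$.

Now consider $H$. If $s_k<0$, then $\hat w_k\ge m$ and the claimed bound is at least $1$. If $s_k\ge0$, then on $\cE\cap\{\zeta\ge t_{k+1}\}$ a slow set $H$ must have $|R_H(s_k)|<\tm/2$. Apply Lemma \ref{growth} and use $Cme^{-s_k}\le\hat w_k$.
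\end{proof}

The gap between $\beta_{k+1}$ and $\beta_k$ is what will make the induction close. Refusals at level $\beta_{k+1}$ in the past leave only slightly more than $\beta_{k+1}m$ users unreached, which is within the allowance for stage $k$.

\subsubsection{Fast spreading implies few refusals}
At stage $k$, let $\hat F_v$ be the union of the initial sets of the latecomer and of the users in $A_v^+(t_k)$. It contains $F_v(t)$ for all $t\le t_k$. The next lemma supplies almost every user with a certificate that he blocks few others.

\begin{lemma}\label{witness}
For each stage $k$ there is a family $\cW_k$ of nonempty unions of members of $\cH$, depending only on the allocation, such that $\EE\Phi(\cW_k,\hat w_k)$ is negligible. Moreover, a uniformly random $v\in V$ satisfies one of the following, except with negligible probability:
\begin{enumerate}
\item[(W1)] at most $\beta_km$ users $u\in V$ have $F_u(0)\subseteq\hat F_v$;
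\item[(W2)] $\bigcup_{x\in S}H_x\in\cW_k$ for some $S\subseteq T\setminus\hat F_v$.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $A=A_v^+(t_k)$. List $A$ in random order, then $V\setminus A$ in random order, and insert the users of $U\setminus V$ at random positions. Given the allocation, this is a uniformly random ordering of $U$. It is therefore independent of the allocation.

In the sparse regime put $\sigma=\psi(m/10)$. By \eqref{psi}, $\sigma\ge1/(10\theta)\to\infty$, and so
\begin{equation}\label{ek}
e^k=w_k/\theta\le10\sigma w_k .
\end{equation}

\medskip\noindent\textbf{Case (i): the dense regime, or the sparse regime with $w_k>\sqrt\sigma$.}
We take $\cW_k=\emptyset$ and prove (W1). Put
\[
a=\lceil e^{t_k+\gamma k}\rceil,\qquad\alpha=\frac{2a+1}m\le\frac{5e^{\gamma k}}{w_k},\qquad y=npe^{-\lambda\alpha}.
\]
We claim that
\begin{equation}\label{early}
\alpha\le e^{-0.3k},\qquad ne^{-\lambda\alpha}\ge\sqrt n,\qquad\lambda\alpha e^{-y/4}\le e^{-0.3k}.
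\end{equation}
In the dense regime, $\alpha\le5e^{-0.99k}$ and $\lambda\alpha\le Cge^{-0.99k}\le g\le\frac12\log n$. Hence $y\ge npe^{-g}\ge e^g$, and \eqref{early} follows.

In the sparse regime, \eqref{ek} gives $w_k\ge(e^k/10)^{1/3}$. This yields the first inequality of \eqref{early}, and hence the second. For the third, we check that $\lambda e^{-y/4}\le C\log\sigma$. This is clear if $\lambda\le1$. If $\sigma=m/10$, then $m/10\le f(m/10)\le ne^{-\lambda\alpha}$, so $y\ge mp/10\ge c\lambda$ and the left side is bounded. If $\lambda>1$ and $\sigma=f(m/10)$, then $\sigma\ge n^{0.1-o(1)}$, so $\lambda\le C\log\sigma$. It follows that $\lambda\alpha e^{-y/4}\le Ce^{\gamma k}(\log w_k)/w_k\le e^{-0.3k}$, as claimed.

Let $B$ consist of the first $2a$ users in the ordering. By Lemma \ref{ancestors}(i), $\PP(|A|>a)\le\exp(-e^{\gamma k})$. The probability that $B$ contains fewer than $a$ members of $V$ is at most $\binom{2a}{a}10^{-a}\le0.4^a$. As $a\ge e^{\gamma k}$, we have $A\subseteq B$ except with negligible probability.

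Let $G$ be the set of files of $T$ initially held in $B$ or by the latecomer. Then $|G|$ has law $\Bin(n,1-e^{-\lambda\alpha})$. We have $n\lambda\alpha\ge a$, and $ne^{-\lambda\alpha}\ge e^{k/8}$ by \eqref{early} and \eqref{sizes}. So \eqref{chernoff} gives
\[
|G|\le2n\lambda\alpha,\qquad n-|G|\ge ne^{-\lambda\alpha}/2,
\]
except with negligible probability. Given $B$ and such a $G$, the events $\emptyset\ne F_u(0)\subseteq G$ are independent for $u\notin B$, and each has probability
\[
q^{n-|G|}(1-q^{|G|})\le e^{-y/2}\min(1,\,2np\lambda\alpha)\le C\lambda\alpha e^{-y/4}\le e^{-k/4}.
\]
For the middle inequality, use the first term of the minimum if $\lambda\alpha\ge1$, and use $np\le ey$ otherwise. By \eqref{chernoff} and \eqref{sizes}, except with negligible probability, at most $2a+2me^{-k/4}\le\beta_km$ users of $V$ have their initial set inside $G$. When $A\subseteq B$, this gives (W1).

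\medskip\noindent\textbf{Case (ii): the sparse regime with $w_k\le\sqrt\sigma$.}
We prove (W2). Put
\[
z=\big\lceil m\min(1/10,\ w_ke^{-\gamma k})\big\rceil,\qquad j=\lfloor q\psi(z)/100\rfloor .
\]
We claim that
\begin{equation}\label{late}
j\ge e^{k/5},\qquad jz/(m\hat w_k)\ge e^{k/5}.
\end{equation}
If $w_ke^{-\gamma k}\le1/10$, then $\psi(z)\ge e^{0.99k}$ by \eqref{psi}, and $z/(m\hat w_k)\ge e^{-0.13k}$. Otherwise $z\ge m/10$ and $\psi(z)\ge\sigma$. In that case \eqref{ek} gives $e^k\le10\sigma^{3/2}$, so $\hat w_k\le C\sigma^{0.68}$ and $jz/(m\hat w_k)\ge c\sigma^{0.32}\ge ce^{0.21k}$. Either way \eqref{late} follows.

Let $Z$ consist of the last $z$ users in the ordering. By Lemma \ref{ancestors}(ii) with $y=e^{\gamma k/2}$, the sets $Z$ and $A$ are disjoint except with negligible probability.

Call $x\in T$ \emph{eligible} if $H_x\ne\emptyset$ and the latecomer does not initially hold $x$. A file is eligible with $H_x\subseteq Z$ with probability $\pi=qf(z)/n$. We use only the first $n'=\lceil2j/\pi\rceil\le n$ files. The number $Y$ of these that are eligible with $H_x\subseteq Z$ is binomial, with mean between $2j$ and $3j$. Define $\cW_k$ to be the family of sets $H$ with $j/2\le|H|\le z$ that are the union of the holder sets of $j$ eligible files among the first $n'$. This definition does not involve $Z$.

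By \eqref{chernoff}, $Y\ge j$ except with probability $e^{-j/4}$. Let $S$ be the first $j$ files counted by $Y$, and pick a uniformly random holder of each. The picks are independent and uniform in $Z$. Each repeats an earlier pick with conditional probability at most $j/z\le1/100$. So there are fewer than $j/2$ distinct picks with probability at most $2^j100^{-j/2}=5^{-j}$. Outside these events, $\bigcup_{x\in S}H_x\in\cW_k$. If $Z\cap A=\emptyset$, then $S$ avoids $\hat F_v$, and (W2) holds.

It remains to bound the weight of $\cW_k$. At most $\binom Yj$ members of $\cW_k$ lie inside $Z$, and $\EE\binom Yj\le(3j)^j/j!\le9^j$. A fixed set of $h\le z$ users lies inside $Z$ with probability at least $(z/(em))^h$. Since $Z$ is independent of the allocation,
\[
\EE\sum_{H\in\cW_k}\Big(\frac z{em}\Big)^{|H|}\le9^j .
\]
For $h\ge j/2$, \eqref{late} gives
\[
\frac{\hat w_k^h}{h!}\le\Big(\frac z{em}\Big)^h\Big(\frac{2e^2m\hat w_k}{jz}\Big)^h\le\Big(\frac z{em}\Big)^h1000^{-j/2}.
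\]
Hence $\EE\Phi(\cW_k,\hat w_k)\le9^j1000^{-j/2}\le e^{-j}$, which is negligible.
\end{proof}

\begin{proposition}\label{bootstrap}
The event $\cG=\cE\cap\{\zeta=t_K\}$ has probability at least $1-Ce^{-(\kappa-1)K}-o(1)$.
\end{proposition}
\begin{proof}
Consider the following statements about stage $k$.
\begin{enumerate}
\item At most $me^{-(\kappa+1)k}$ users of $V$ satisfy neither (W1) nor (W2).
\item If $\cE$ holds and $\zeta\ge t_{k+1}$, then no member of $\cW_k$ is slow at stage $k$.
\item If $\zeta\ge t_{k+1}$, then $|R_H(t_{k+1})|\ge me^{-\kappa k}$ for all $H\in\cH$.
\end{enumerate}
We bound their failure probabilities, leaving aside the terms $e^{-m}$. For the first it is negligible, by Lemma \ref{witness} and Markov's inequality. For the second it is negligible, by Lemmas \ref{slow} and \ref{witness}. For the third, Lemma \ref{growth} with $b=me^{-\kappa k}$ and $\ell=t_{k+1}$, followed by Lemma \ref{weights}(ii), gives the bound
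\[
\EE\Phi\big(\cH,\ Ce^{-(\kappa-1)k}\theta\big)\le Ce^{-(\kappa-1)k}.
\]
So, with the stated probability, $\cE$ holds and all three statements hold at every stage. Assume this.

Suppose that $\zeta\ge t_{k+1}$. This is true at the earliest stage, where $t_{k+1}\le0$. The third statement gives (R2) throughout stage $k$. A user $v$ who satisfies (W1) blocks at most $\beta_km$ users during the stage. If $v$ satisfies (W2) with a set $S$, then by the second statement all but $\beta_km$ users of $V$ hold a file of $S$ during the stage, while $v$ holds none. So this $v$ also blocks at most $\beta_km$ users. The first statement now gives (R1) throughout the stage. Hence $\zeta\ge t_k$, and induction gives $\zeta=t_K$.
\end{proof}

\subsection{Approximation ratio of $1+o(1)$ when $nq^m\to0$}\label{sec:upper}
\begin{proof}[Proof of Theorem \ref{main}(a)]
A union bound gives $\PP(F\ne T)\le\nu\to0$. Take $t_0=\infty$ and $\kappa=2$, and fix a large $K$. By Lemma \ref{slow}, the probability that $\cG$ holds and some member of $\cH$ is slow at stage $K$ is at most $\EE\Phi(\cH,e^{1.12K}\theta)+o(1)$. This tends to $0$ by Lemma \ref{weights}(i).

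So, with probability at least $1-Ce^{-K}-o(1)$, every file of $F$ acquires at least $\tm-\beta_Km$ holders. By Proposition \ref{chain}, $X\ge\tm-\beta_Km$ on this event. Since $K$ is arbitrary and $\tm/m\to1$ in probability, the result follows.
\end{proof}

A planner cannot reach the same conclusion with a smaller download probability.

\begin{proposition}\label{necessary}
Let $m\to\infty$ and $p\le p_0$. If, with probability tending to $1$, some schedule delivers $T$ to $(1-o(1))m$ users, then $np\to\infty$ and $nq^m\to0$.
\end{proposition}
\begin{proof}
We need $F=T$, which has probability $(1-q^m)^n\le e^{-\nu}$. A user with no files never exchanges, and the expected fraction of such users is $q^n\ge e^{-np/(1-p_0)}$.
\end{proof}

\subsection{Lower bound when $nq^m$ is bounded away from $0$}\label{sec:lower}
In this section $\nu\ge\nu_0$ and $\kappa=2$. Users are asked to obtain only $F$, so the files that nobody downloaded are no obstacle. We first show that most users are nearly finished at time $t_K$.

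\begin{lemma}\label{catchup}
There are constants $K$ and $D$, depending only on $p_0$ and $\nu_0$, such that the following holds with probability at least $0.9$, for all large $m$ and all $t_0$. At least $0.95\tm$ users each belong to $R_H(t_K)$ for all but at most $D$ of the sets $H\in\cH$.
\end{lemma}
\begin{proof}
Let $k_1=\lceil t_*\rceil-1$ be the earliest stage. For $k<k_1$, let $\cS_k$ be the family of members of $\cH$ that are slow at stage $k$, and put $\cS_{k_1}=\cH$. Lemmas \ref{slow} and \ref{weights}(iii) give
\[
\EE\big[|\cS_k|\mathbf 1_{\cG}\big]\le\EE\Phi(\cH,\hat w_k)+1\le\exp(Ce^{0.56k}).
\]
This also holds for $k=k_1$, since $\hat w_{k_1}\ge m$. Let $\cG'$ be the event that $\cG$ holds and $|\cS_k|\le\exp(e^{0.6k})$ for all $4K\le k\le k_1$. By Markov's inequality and Proposition \ref{bootstrap}, $\PP(\cG')\ge1-Ce^{-K}-o(1)$. Put $D=\lceil\exp(e^{2.4K})\rceil$.

Every $H\in\cH\setminus\cS_{4K}$ lies in $\cS_{k+1}\setminus\cS_k$ for some $4K\le k<k_1$. Fix such a $k$, and let $u$ be uniform in $V$. We claim that
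\begin{equation}\label{claim}
\PP\big(\cG',\ \text{and }u\notin R_H(t_K)\text{ for some }H\in\cS_{k+1}\setminus\cS_k\big)\le Ce^{-k/1000}+e^{-m}.
\end{equation}
Summing over $k$ and applying Markov's inequality then proves the lemma for large $K$.

To prove \eqref{claim}, put
\[
s=t_{k+1}>0,\qquad a=\min(e^{0.65k},m/10),\qquad\ell=\log a+k/1000,\qquad A=A_u(s,s+\ell).
\]
We have $s+\ell\le t_*-0.349k-1$. So $s+\ell\le t_K$, and the interval $[s,s+\ell]$ meets only stages $i\ge k/3$. We rule out three bad events.

\smallskip\noindent\textbf{(i) Few ancestors.} By Lemma \ref{logistic}, $\PP(|A|<a)\le Ce^{-k/1000}+e^{-m}$.

\smallskip\noindent\textbf{(ii) Unrepresentative ancestors.} The families $\cS_k$ and $\cS_{k+1}$ are determined by the history up to time $s$. Given this history and its own size $d\ge a$, the set $A$ is uniform. If $H\notin\cS_k$, at most $\beta_km$ users of $V$ lie outside $R_H(s)$. So at least half of $A$ lies outside $R_H(s)$ with probability at most $2^d(2\beta_k)^{d/2}\le e^{-d}$, and with probability $0$ if $d\ge m/10$. Hence the probability that $\cG'$ holds, $|A|\ge a$, and this happens for some $H\in\cS_{k+1}\setminus\cS_k$ is at most $\exp(e^{0.6(k+1)}-e^{0.65k})$. This is negligible.

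\smallskip\noindent\textbf{(iii) Many lost ancestors.} Call $w\in A$ \emph{lost} for $u$ if $u\notin R(\{w\};s,s+\ell)$. A chain of meetings from such a $w$ to $u$ contains a meeting, at some time $\tau$, in which a user $v$ blocks the next user $v'$ on the chain. Then $w$ is an ancestor of $v$ before $\tau$, and $u$ is a descendant of $v'$ after $\tau$. Given the past, the expected number of these descendants is at most $e^{s+\ell-\tau}$.

Let $b_v(\tau)$ be the number of users that $v$ blocks. Given the allocation, the expected number of lost pairs $(w,u)$ on the event $\{\zeta=t_K\}$ is therefore at most
\[
\int_s^{s+\ell}e^{s+\ell-\tau}\,\EE\Big[\mathbf 1_{\{\tau<\zeta\}}\sum_{v\in V}|A_v(s,\tau)|\,\frac{b_v(\tau)}{\tm}\Big]\,d\tau .
\]
If $\tau<\zeta$ lies in stage $i$, then (R1) gives $\sum_v(b_v(\tau)/\tm)^2\le3\beta_i^2m$. Also $\EE\sum_v|A_v(s,\tau)|^2\le2me^{2(\tau-s)}$. By the Cauchy--Schwarz inequality, the integral is at most
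\[
3me^\ell\sum_{i\ge k/3}\beta_i\le Cma\,e^{k/1000-k/300}.
\]
So the probability that $\cG'$ holds and the uniform user $u$ has at least $a/2$ lost ancestors is at most $Ce^{-k/1000}$.

\smallskip
Suppose that none of these events occurs, and let $H\in\cS_{k+1}\setminus\cS_k$. More than $a/2$ members of $A$ lie in $R_H(s)$, so one of them is not lost. Hence $u\in R_H(s+\ell)\subseteq R_H(t_K)$, which proves \eqref{claim}.
\end{proof}

Call two files \emph{equivalent} if they have the same initial holders, now counting the latecomer. Equivalent files have the same holders at all times. We count only equivalence classes of files that somebody holds. The next lemma shows that once most users miss few classes, a rare file stays rare. It adapts to our setting the observation of Hajek and Zhu \cite{HZ} that the holders of a rare piece reproduce subcritically when most peers lack only that piece.

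\begin{lemma}\label{freeze}
Run RandomMeet on $M$ users from a state in which at least $0.9M$ users miss at most $d$ classes each and a file $x$ has $N_0\ge1$ holders. For $s\le M/10$, the probability that $x$ ever has at least $s$ holders is at most $2^{d+1}N_0/s$.
\end{lemma}
\begin{proof}
Give weight $2^{\min(i,d+1)}$ to each holder of $x$ who misses $i$ classes, and let $\Psi$ be the total weight. Then $\Psi$ is at least the number of holders, and initially $\Psi\le2^{d+1}N_0$.

A meeting of two holders, or of two non-holders, cannot increase $\Psi$. If a holder who misses $i\le d$ classes exchanges with a non-holder, both then miss at most $i-1$ classes. So $\Psi$ does not increase in this case either.

Now take a holder who misses more than $d$ classes. If he meets a non-holder who misses at most $d$ classes, the two satisfy the GT criterion. After the exchange both miss at most $d-1$ classes, so $\Psi$ falls by at least $2^d$. If he meets any other non-holder, $\Psi$ rises by at most $2^{d+1}$. While $x$ has fewer than $s$ holders, he has at least $0.8M$ possible partners of the first kind and at most $0.1M$ of the second.

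Hence $\Psi$, stopped when $x$ has at least $s$ holders, is a nonnegative supermartingale. The maximal inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(b)]
It suffices to treat a system with $m+1$ users and $n+1$ files, where $(m,n,p)$ satisfies \eqref{standing} and, after halving $\nu_0$, $\nu\ge\nu_0$. Take $K$ and $D$ from Lemma \ref{catchup}, and put $\eta=2^{-2D-2}/10$. By monotonicity in $s$, we may assume that $1/\eta\le s\le m/20$. Put
\[
t_0=t_*-\log(\eta s)\in[0,t_*].
\]

\smallskip\noindent\textbf{Step (i): a latecomer makes the algorithm fail.}
Consider $m$ users, $n$ files and a latecomer who joins at time $t_0$. There are $M=\tm+1$ nonempty users. Each $H\in\cH$ corresponds to at most two classes, and the files held only by the latecomer form one more. By Lemma \ref{catchup}, with probability at least $0.9$, at least $0.9M$ users miss at most $2D+1$ classes each at time $t_*$.

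By comparison with a Yule process, the expected number of holders of the extra file at time $t_*$ is at most $e^{t_*-t_0}=\eta s$. Apply Lemma \ref{freeze} at time $t_*$, with $d=2D+1$. With probability at least $0.9-2^{2D+2}\eta=0.8$, we have $\tm\ge0.9m$ and the extra file never reaches $s$ holders. In that case fewer than $s$ users are satisfied.

\smallskip\noindent\textbf{Step (ii): latecomers arise by chance.}
Now take Random Sampling with $m+1$ users and $n+1$ files. If $M\ge2$ users are nonempty, let each pair of them meet at rate $1/(M-1)$. A given file is held by a given user and by nobody else with probability $\varrho=pq^m$. Put $n_0=\min(n,\lfloor1/\varrho\rfloor)$.

For a user $v$ and one of the first $n_0$ files $x$, let $E_{v,x}$ be the event that $v$ is the only initial holder of $x$, that $M-1\ge0.9m$, and that $v$ has no meeting before $t_0$. Given an allocation with the first two properties, the third has probability $e^{-t_0}$. Conditioned on $E_{v,x}$, the system is therefore the one of Step (i) conditioned on $\tm\ge0.9m$, with $v$ as the latecomer and $x$ as the extra file. Let $Y$ count the events $E_{v,x}$ that occur. Step (i) gives
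\[
\EE\big[Y\mathbf 1_{\{X<s\}}\big]\ge0.8\mu,\qquad\text{where }\mu=(m+1)n_0\varrho e^{-t_0}.
\]

Next we bound $\EE Y^2$. Pairs of events with the same user contribute at most $\mu+n_0\varrho\mu\le2\mu$. Events with different users and the same file are disjoint. Two given nonempty users both have no meeting before $t_0$ with probability $\exp(-2t_0+t_0/(M-1))\le2e^{-2t_0}$, since $t_0\le2\log m$. So the remaining pairs contribute at most $2\mu^2$. By the Cauchy--Schwarz inequality,
\[
\PP(X<s)\ge\frac{(0.8\mu)^2}{2\mu+2\mu^2}\ge c\min(1,\mu).
\]

Finally, $e^{-t_0}=\theta\eta s/m$ and $n_0\varrho\ge\frac12\min(1,\nu p)$. By \eqref{theta} we have $\theta\ge1/m$ and
\[
\theta\nu p\ge\frac p\lambda\,\nu\log(1+1/\nu)\ge\frac cm,
\]
where the last step uses $\nu\ge\nu_0$. Hence $\mu\ge cs/m$.
\end{proof}

A planned schedule can do far better on the same inputs.

\begin{corollary}\label{gap}
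Assume \eqref{standing} and $nq^m\ge\nu_0>0$. Suppose also that $m$ is a power of $2$ and $npq\ge6\log m$. Then, for large $m$, TreeSplit satisfies all users with probability at least $1-2/m^2$, whereas RandomMeet has $\EE[\mathrm{OPT}/X]\ge c\log m$.
\end{corollary}
\begin{proof}
We follow the calculation of \cite[Section 3]{PBV}. TreeSplit halves the group of users recursively, and then pairs off the two halves of each group, from the smallest groups to the largest. It satisfies everybody if, in each of the $m-1$ divisions, the two halves hold incomparable sets of files.

A division into halves of size $d$ violates this with probability at most $2e^{-ny(1-y)}$, where $y=q^d\in[q^{m/2},q]$. If $y\ge1/2$, then $ny(1-y)\ge np/2\ge3\log m$. Otherwise $ny(1-y)\ge\sqrt{n\nu_0}/2\ge3\log m$, since $m\le n^2$. A union bound proves the first claim.

By Theorem \ref{main}(b), it follows that $\PP(\mathrm{OPT}/X>\rho)\ge c/\rho-2/m^2$ for $1\le\rho\le m/C$. Integrate over $\rho$.
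\end{proof}

\subsection{Tightness of the exponent in the lower bound}
\begin{proof}[Proof of Theorem \ref{main}(c)]
Take $t_0=\infty$ and $\kappa=\max(2,1/\delta)$. By enlarging $C$, we may assume that $\varepsilon$ is small, so that $K=\lfloor\kappa^{-1}\log(1/\varepsilon)\rfloor$ is large enough for Proposition \ref{bootstrap}. On $\cG$, condition (R2) at stage $K$ and Proposition \ref{chain} give $X\ge me^{-\kappa K}\ge\varepsilon m$. Hence
\[
\PP(X<\varepsilon m)\le Ce^{-(\kappa-1)K}+o(1)\le C\varepsilon^{1-1/\kappa}+o(1).
\]
The constants do not depend on the dense or sparse subsequence chosen, so the bound holds along the whole sequence.
\end{proof}

\section{Conclusions and Future Work}
Under \eqref{standing}, the file cover condition $nq^m\to0$ of \cite{PBV} is also the exact condition for random meetings to satisfy almost every user with high probability. When it holds, a planner can gain only $o(m)$ users. When $nq^m$ stays bounded away from $0$, a single late starter makes all but an $\varepsilon$ fraction of the group fail with probability $\Omega(\varepsilon)$. This lower bound concerns RandomMeet, and Corollary \ref{gap} shows that it does not extend to all algorithms.

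We have not determined whether $X/m$ has a limit law below the threshold, or the order of $m-X$ above it. Our lower bound also relies on users meeting asynchronously. It would be interesting to know whether a common clock, as in the phased algorithm of \cite{AKV}, is enough coordination to satisfy almost everybody on both sides of the threshold.

\end{document}
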